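# Distribution Features with Increasing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean embedding (ME) and smooth characteristic function (SCF) tests describe how two distributions differ through $J$ features, chosen to maximize a power criterion. We ask how much larger this criterion can be for the best $J$ features than for the best single one. If features contributed separately, the factor would be $J$. For Gaussian kernels and distributions that differ on a bounded region, this is the right order for the ME test on the line, and it is wrong in every dimension $d\ge2$. There the sharp order is $J^{1+d/2}$ for the SCF test. For the ME test on data with tails $\exp(-|x|^\beta)$, the sharp exponent is $\max\{1+d/2,\ d-d/\beta\}$. Beyond $\beta=2d/(d-2)$, it is therefore decided by the region where the distributions agree. Attaching a frequency to each spatial location restores the order $J$ in all dimensions. The bounds need no separation of the locations, and they yield guarantees for greedy feature selection.

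## 1 Introduction

We consider two-sample tests that explain their verdict. The ME and SCF tests of Chwialkowski et al. (2015) compare two distributions at $J$ points in space or in frequency. Jitkrittum et al. (2016) choose these points and the kernel width by maximizing a criterion $\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu$, and read each chosen point as a place where the distributions differ. This recipe has since been applied to other statistics (Scetbon and Varoquaux, 2019) and to treatment effects (Zenati and Gretton, 2026).

Reading features one at a time presumes that they contribute one at a time. Jitkrittum et al. use $J=1$ on real data, infer from their Fig. 1 that nearby locations are redundant, and keep the locations apart in their theory. On this view, $J$ features should be worth at most $J$ times the best single feature. In the present paper we determine the true factor, which we call the *gain*. To our knowledge, this question has not been posed before.

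The closest results come from two areas. In subset selection, the bound of Das and Kempe (2011) gives a gain of at most $J/\theta$, where $\theta$ is the smallest eigenvalue of the feature correlation matrix. This says nothing when locations may approach one another. In approximation theory, Erdélyi (2006) bounded the derivatives of sums of Gaussians on the line, and Hangelbroek and Ron (2010) showed that such sums approximate as well as wavelets. A recent preprint (arXiv:2612.06542) disproves the matching inverse inequality, using centres on a short segment. These results concern unweighted norms. The power criterion is normalized by the variance under the data, and we will see that this can change the exponent.

Our first contribution, in Sec. 3, is the sharp order of the gain, for the ME test in every dimension and for the SCF test when $d\ge2$. Our second contribution is a family of features that contains both tests and has gain of order $J$. Greedy selection from this family competes with the best $J$ features, with no conditioning assumption. Sec. 4 describes the extremal examples.

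## 2 Three families of features

Let $k_{\sigma,v}(x):=\exp(-|x-v|^2/2\sigma^2)$ on $\mathbb R^d$. For a linear space $E$ of functions, define

$$\lambda(E):=\sup_{f\in E}\frac{(\mathbb E_Pf-\mathbb E_Qf)^2}{\mathrm{Var}_Pf+\mathrm{Var}_Qf},\tag{1}$$

with $0/0:=0$. If $E$ is the span of the features of a test, then $\lambda(E)=\boldsymbol\mu^\top\boldsymbol\Sigma^{-1}\boldsymbol\mu$, and $n\lambda(E)$ is the population counterpart of the test statistic at sample size $n$.

**ME test** The features are $k_{\sigma,v_j}$ for $j=1,\dots,J$. We call a real linear combination of them a *Gaussian sum* with $J$ terms and width $\sigma$.

**SCF test** The $j$th feature is the pair $k_{\sigma,0}(x)\cos(\xi_j^\top x)$, $k_{\sigma,0}(x)\sin(\xi_j^\top x)$.

**Space–frequency (SF) features** The $j$th feature is the Gabor pair $k_{\sigma,v_j}(x)\cos(\xi_j^\top x)$, $k_{\sigma,v_j}(x)\sin(\xi_j^\top x)$. Setting $\xi_j=0$ gives ME, and setting $v_j=0$ gives SCF.

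For each family, let $\mathcal F_J$ be the set of linear combinations of $J$ features with a common width. Let $\lambda_J^*$ be the supremum in (1) over $\mathcal F_J$, so that locations, frequencies and width are all optimized without constraint.

**Local differences** Let $K:=[-1,1]^d$. A *background* is a distribution $M$ whose density $m$ is bounded, and is bounded away from zero on $2K$. A *local pair* is a pair $P\neq Q$ with densities $m+\nu$ and $m-\nu$, where $\nu$ vanishes outside $K$. No smoothness is assumed. The gain is

$$G_J:=\sup_{\text{local pairs}}\lambda_J^*/\lambda_1^*.$$

For $\beta\in[2,\infty)$ we use two tail conditions:

$$(\mathrm L_\beta)\quad m(x)\ge c\,e^{-C|x|^\beta},\qquad\qquad(\mathrm U_\beta)\quad m(x)\le C\,e^{-c|x|^\beta}.$$

Condition $(\mathrm L_\infty)$ is void, and $(\mathrm U_\infty)$ means compact support. Throughout, $c,C>0$ depend only on $d$, $m$ and $\beta$, and $\asymp$ denotes equality up to such constants.

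## 3 Sharp order of the gain, guarantee for greedy selection

Signed sums of Gaussians can cancel near their centres and carry their mass elsewhere. Our starting point is that cancellation cannot give them more than $J$ times the effective volume of one Gaussian.

**Proposition 1** (Effective volume). *Let $g$ be a Gaussian sum with $J$ terms and width $\sigma$. For every convex $U\subseteq\mathbb R^d$,*

$$\|g\|_{L^1(U)}^2\le J(2\sqrt\pi\sigma)^d\,\|g\|_{L^2(U)}^2.$$

*Proof.* We may assume that $U$ has interior points. For $g=\sum_ja_jk_{\sigma,v_j}$, the parallelogram law gives

$$H(x,y):=g\Big(\frac{x+y}2\Big)e^{-|x-y|^2/8\sigma^2}=\sum_ja_j\,k_{\sqrt2\sigma,v_j}(x)\,k_{\sqrt2\sigma,v_j}(y).\tag{2}$$

This kernel is symmetric and has rank at most $J$. Write it as $\sum_jc_ju_j(x)u_j(y)$, with at most $J$ continuous functions $u_j$ orthonormal in $L^2(U)$. Since $g(x)=H(x,x)$,

$$\|g\|_{L^1(U)}\le\sum_j|c_j|\le\sqrt J\,\|H\|_{L^2(U\times U)}.$$

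Changing variables to $(x+y)/2\in U$ and $x-y$ gives $\|H\|^2_{L^2(U\times U)}\le(2\sqrt\pi\sigma)^d\|g\|^2_{L^2(U)}$. ∎

**Theorem 2** (Gain of the ME test). *If $d=1$, then $G_J\asymp J$ for every background. If $d\ge2$, let*

$$\kappa:=\max\{1+d/2,\ d-d/\beta\}.$$

1. *For every background, $G_J\ge cJ^{1+d/2}$.*
2. *Under $(\mathrm L_\beta)$, $G_J\le CJ^\kappa$.*
3. *Under $(\mathrm U_\beta)$, $G_J\ge cJ^\kappa$.*

*Proof (sketch).* A function of effective volume $V$ and frequency $\omega$ consists of about $V\omega^d$ cells, and one Gaussian can match one cell. Proposition 1 gives $V\le C\min(1,J\sigma^d)$. Counting zeros along horizontal lines in the complex plane gives $\omega\le C\max(\sqrt J/\sigma,\ J^{1-1/\beta})$. The examples of Sec. 4 attain the resulting bound. The line needs a localized count. Full proofs are in Secs. B and C. ∎

For $d\ge2$ and Gaussian or heavier tails, the gain is thus of order $J^{1+d/2}$. For bounded data it is of order $J^d$. In the plane it is of order $J^2$ for every background.

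**Theorem 3** (Gain of the SCF test). *If $d\ge2$, then $G_J\asymp J^{1+d/2}$ for every background.*

**Theorem 4** (Gain of SF features). *For every $d\ge1$ and every background, $G_J\asymp J$.*

*Proof (sketch).* The kernel (2) still has rank $O(J)$ for SF features. We pair it with a kernel built from $\nu$, whose operator norm is controlled by the best single SF feature. This gives Theorem 4, and also the upper bound of Theorem 3 for wide windows. Narrow windows reduce to Gaussian sums under the Fourier transform. See Secs. D and E. ∎

**Consequences** Suppose that $N$ ME features have a correlation matrix with smallest eigenvalue $\theta$. Their criterion is at most $\theta^{-1}\sum_j\mu_j^2/\Sigma_{jj}\le N\lambda_1^*/\theta$. On the extremal pairs, matching $J$ unconstrained locations therefore takes $N\ge c\theta J^\kappa$. So good conditioning has a polynomial cost in the length of the explanation.

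The upper bounds, in turn, let us replace the joint optimization by a sequence of single-feature searches. Put $\kappa:=1$ when $d=1$.

**Corollary 5** (Greedy selection). *Let $E_t$ be the span of the first $t$ features chosen for a local pair by the algorithm of Sec. A, each with its own width. Then*

$$\lambda(E_t)\ge(1-CA/t)\,\lambda_J^*,$$

*where $A=J$ for SF features, and $A=J^\kappa$ for ME features under $(\mathrm L_\beta)$.*

In particular, $O(J/\epsilon)$ greedy SF features reach a fraction $1-\epsilon$ of the global optimum of both the ME and the SCF criterion. The proof is in Sec. F.

## 4 Examples

The following constructions are analyzed in Sec. C. In each, $J$ locations attain a constant fraction of $\lambda(L^2(M))$, the criterion of the best possible feature.

**1. Separate bumps** On the line, $J$ Gaussians of width $1/(2J)$ placed side by side have gain of order $J$. Theorem 2 shows that cancellation improves on this by at most a constant factor.

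**2. A collapsing ring** For $d\ge2$, place $2D+1$ locations evenly on a small circle, and let $\sigma=1$. As the circle shrinks, their span comes to include the real and imaginary parts of

$$(x_1+\mathrm ix_2)^l\,e^{-|x|^2/2},\qquad0\le l\le D.$$

A random combination of these fills a disc of radius $\sqrt D$ and oscillates at frequency of order $\sqrt D$. It saturates the volume bound and the frequency bound at once. In the plane this yields pairs with

$$\lambda_J^*\ge c\qquad\text{and}\qquad\lambda_1^*\le CJ^{-2}.$$

The locations used all lie in an arbitrarily small ball, at least $c\sqrt J$ kernel widths from every point where the densities differ.

**3. A flat limit** Let the locations merge along a line, and then let $\sigma\to\infty$. The features become the polynomials in $x_1$ of degree less than $J$. These reproduce a plane wave on $K$ but grow quickly outside it. The tails of $M$ determine how much variance this growth costs, and they allow frequency $J^{1-1/\beta}$.

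**Scope** Our results concern the unregularized population criterion with isotropic kernels, and the constants depend on $d$. In Examples 2 and 3, $\boldsymbol\Sigma$ is nearly singular, so a fixed regularizer can suppress the gain. For the SCF test on the line we prove only $G_J\le CJ^{3/2}$.

---

# Supplementary Material

## A Algorithm

1. Let $E_0$ be the constant functions.
2. Given $E_t$, choose one feature, including its width, whose addition increases $\lambda$ by at least half the supremum of the possible increases.
3. Let $E_{t+1}$ be the span of $E_t$ and this feature, and repeat.

## B Proof of Theorem 2: upper bounds

### B.1 Notations

Write $\langle\psi,f\rangle:=\int\psi f\,dx$ and $\bar f:=f-\mathbb E_Mf$. Let $\|\cdot\|_p$ be the Lebesgue norm, $\|\cdot\|_M$ the norm of $L^2(M)$, and $\hat f$ the Fourier transform. Set $r:=2d$ and $U:=\frac32K$. Fix a smooth $\chi$ with $1_K\le\chi\le1_{\frac54K}$, and a smooth even probability density $\eta$ supported in $\{|x|\le1/8\}$.

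For a local pair, the numerator in (1) is $4\langle\nu,f\rangle^2$ and the denominator is $2\|\bar f\|_M^2-2\langle\nu,f\rangle^2$. Hence

$$\lambda(E)=\frac{2\rho(E)}{1-\rho(E)},\qquad\rho(E):=\sup_{f\in E}\frac{\langle\nu,f\rangle^2}{\|\bar f\|_M^2}\le\int_K\frac{\nu^2}m\le M(K)<1.\tag{3}$$

It therefore suffices to study $\rho_J/\rho_1$, where $\rho_J$ is the supremum over $\mathcal F_J$. This ratio does not change when $\nu$ is scaled. Every nonzero bounded $\nu$ supported in $K$ with $\int\nu=0$ has a multiple that defines a local pair.

### B.2 Derivatives of Gaussian sums

Let $\square_L:=[-L,L]+\mathrm i[-L,L]$. The first lemma adapts Pólya's method of counting zeros of exponential sums.

**Lemma 6.** *Let $g$ be a Gaussian sum on $\mathbb R$ with $J$ terms and width $\sigma$, and let $L>0$. There is $w\ge0$ with $\int_{\mathbb R}w\le2\pi J$ such that, for all real $x$,*

$$\max_{x+\square_L}|g|\le\exp\Big(\frac{2L^2}{\sigma^2}+\int_{x-2L}^{x+2L}w\Big)\,\frac1L\int_{x-2L}^{x+2L}|g|.$$

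*Proof.* Assume $g\not\equiv0$, and write $F(z):=e^{z^2/2\sigma^2}g(z)=\sum_jb_je^{v_jz/\sigma^2}$ with real $b_j$. For all but countably many $y$, $F$ has no zero on $\mathbb R+\mathrm iy$. For such $y$, let $\alpha(t)$ be a smooth argument of $F(t+\mathrm iy)$.

We have $\alpha(t)\equiv\theta\pmod\pi$ exactly when $\mathrm{Im}(e^{-\mathrm i\theta}F(t+\mathrm iy))=0$. This is a real exponential sum in $t$, and it vanishes identically for at most one $\theta\in[0,\pi)$. Lemmas 10 and 11 give $\int|\alpha'|\le\pi J$. By the Cauchy–Riemann equations, $|\alpha'|=\big|\partial_y\log|F|\big|$. Thus

$$w(t):=\frac1L\int_0^{2L}\big|\partial_y\log|F(t+\mathrm iy)|\big|\,dy$$

has integral at most $2\pi J$. Since $|F(\bar z)|=|F(z)|$, for almost every $t$ and all $|y|\le2L$,

$$\log|g(t+\mathrm iy)|\le\log|g(t)|+Lw(t)+2L^2/\sigma^2.$$

Average this over the disc of radius $L$ about $z\in x+\square_L$. By subharmonicity, the left side averages to at least $\log|g(z)|$. The real part of a uniform point of the disc lies in $[x-2L,x+2L]$ and has density at most $1/L$. Jensen's inequality completes the proof. ∎

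The second lemma is M. Riesz's interpolation formula with a Gaussian multiplier, in the manner of Schmeisser and Stenger (2007).

**Lemma 7.** *Let $g$ be entire, $L>0$, and $N\ge1$ an integer. Put $\omega:=\pi N/L$ and $t_l:=(l+\frac12)L/N$. For $0\le j\le r$,*

$$|g^{(j)}(x)|\le C\omega^j\Big(|g(x)|+\sum_{l=-N}^{N-1}\frac{e^{-Nt_l^2/L^2}}{(l+\frac12)^2}|g(x+t_l)|+e^{-N}\max_{x+\square_L}|g|\Big).$$

*Proof.* Let $h(z):=g(x+z)e^{-Nz^2/L^2}/\cos\omega z$. On the vertical sides of $\square_L$ we have $|\cos\omega z|=\cosh(\omega\,\mathrm{Im}\,z)$, and on the horizontal sides $|\cos\omega z|\ge\sinh\pi N$. Hence $|h|\le3e^{-N}\max_{x+\square_L}|g|$ on the boundary. For $j\ge1$, the residue theorem applied to $h(z)/z^{j+1}$ gives

$$\frac{|h^{(j)}(0)|}{j!}\le\sum_l\frac{e^{-Nt_l^2/L^2}|g(x+t_l)|}{\omega|t_l|^{j+1}}+4L^{-j}e^{-N}\max_{x+\square_L}|g|.$$

Now apply Leibniz's rule to $g(x+z)=h(z)e^{Nz^2/L^2}\cos\omega z$, using $h(0)=g(x)$, $\omega|t_l|=\pi|l+\frac12|$ and $\sqrt N/L\le\omega$. ∎

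The restriction of a Gaussian sum to a line is a Gaussian sum. Taking $L=\sigma\sqrt J$ and $N=9J$ in the two lemmas, and using Minkowski's inequality, recovers the inequality of Erdélyi (2006):

$$\|\partial_i^rg\|_p\le C(\sqrt J/\sigma)^r\|g\|_p,\qquad p=1,2.\tag{4}$$

### B.3 Decomposition into single Gaussians

**Lemma 8.** *Let $\psi$ be integrable or bounded, with $|\langle\psi,k_{s,v}\rangle|\le\gamma s^{d/2}$ for all $s$ and $v$. For every Schwartz function $g$ and every $\omega>0$,*

$$|\langle\psi,g\rangle|\le C\gamma\,\omega^{d/2}\Big(\|g\|_1+\omega^{-r}\sum_i\|\partial_i^rg\|_1\Big).$$

*Proof.* Let $\omega_j:=2^j\omega$. Take a partition of unity $1=\zeta_0(\xi/\omega)+\sum_{j\ge1}\zeta(\xi/\omega_j)$ with $\zeta_0\in C_c^\infty(\mathbb R^d)$ and $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Write the $j$th frequency piece of $g$ as $\varphi_j*u_j$, where $\varphi_j$ is the density of $\mathcal N(0,\omega_j^{-2}I)$.

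Since $r$ is even, the multipliers $\zeta_0(\xi)e^{|\xi|^2/2}$ and $\zeta(\xi)e^{|\xi|^2/2}/\sum_i\xi_i^r$ lie in $C_c^\infty$. Therefore

$$\|u_0\|_1\le C\|g\|_1,\qquad\|u_j\|_1\le C\omega_j^{-r}\sum_i\|\partial_i^rg\|_1\quad(j\ge1).$$

By assumption, $|\langle\psi,\varphi_j*u_j\rangle|\le C\gamma\omega_j^{d/2}\|u_j\|_1$. Sum over $j$. ∎

### B.4 Bound on the gain

Assume $(\mathrm L_\beta)$. We show that for $\psi$ as in Lemma 8, and every Gaussian sum $f$ with $J$ terms and $\|\bar f\|_M=1$,

$$|\langle\psi,\chi\bar f\rangle|\le C\gamma J^{\kappa/2}.\tag{5}$$

The upper bounds follow by taking $\psi=\nu$. Indeed $\langle\nu,\chi\bar f\rangle=\langle\nu,f\rangle$, and we may take $\gamma=C\sqrt{\rho_1}$ because $m$ is bounded.

**Removing the mean.** Write

$$\bar f=\eta*\bar f+\int g_t\,\eta(t)\,dt,\qquad g_t:=f-f(\cdot-t).\tag{6}$$

Since $\|\bar f\|_{L^2(2K)}\le C$, each derivative of $\chi\cdot(\eta*\bar f)$ is bounded by a constant. By Lemma 8, this part contributes at most $C\gamma$.

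It remains to treat $g=g_t$ for $|t|\le1/8$. This is a Gaussian sum with $2J$ terms, and it equals $\bar f-\bar f(\cdot-t)$. By $(\mathrm L_\beta)$, $\|g\|_{L^2(U+ue_i)}\le Ce^{C_1|u|^\beta}$ for real $u$. When $\beta=\infty$ we use this only for $|u|\le1/4$, where $|u|^\beta=0$. Put $V:=\min(1,J\sigma^d)$. Proposition 1 and the Cauchy–Schwarz inequality give

$$\|g\|_{L^1(U+ue_i)}\le C\sqrt V\,e^{C_1|u|^\beta}.\tag{7}$$

**General dimension.** Let $L:=\frac18\min(\sigma\sqrt J,\ J^{1/\beta})$ and $N:=\lceil(C_1+4\pi+1)J\rceil$. Because $\beta\ge2$,

$$|u|^\beta\le Ju^2/4L^2\le J\qquad\text{for }|u|\le2L.$$

Apply Lemmas 6 and 7 along each line in direction $e_i$, and integrate over $x\in U$ using (7). The factors $e^{-Nt_l^2/L^2}$ absorb $e^{C_1|t_l|^\beta}$. The factor $e^{-N}$ absorbs both $e^{(1+4\pi)J}$ from Lemma 6 and $e^{C_1J}$ from (7). We obtain, for every $d\ge1$ and $j\le r$,

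$$\|\partial_i^jg\|_{L^1(U)}\le C\omega^j\sqrt V,\qquad1\le\omega\le C\max\big(\sqrt J/\sigma,\ J^{1-1/\beta}\big).\tag{8}$$

Leibniz's rule and Lemma 8 now give

$$|\langle\psi,\chi g\rangle|^2\le C\gamma^2V\omega^d\le C\gamma^2\max\big(J^{1+d/2},\ J^{d-d/\beta}\big).$$

This proves (5) for $d\ge2$.

**The line.** Let $L:=\min(\sigma,1)/16$. Write $\chi=\sum_I\chi_I$, where $I$ runs over the intervals $[(l-1)L,(l+1)L]$ that meet the support of $\chi$. Choose $\chi_I$ supported in $I$ with $|\chi_I^{(j)}|\le CL^{-j}$. The $2L$-neighbourhoods $I^*$ lie in $U$ and have bounded overlap. With $w$ from Lemma 6, put $w_I:=\int_{I^*}w$, so that $\sum_Iw_I\le CJ$.

On $I$, use Lemma 7 with $N=\lceil1+w_I\rceil$. Together with Lemma 6, it gives $\|g^{(j)}\|_{L^1(I)}\le C(N/L)^j\|g\|_{L^1(I^*)}$. By Lemma 8,

$$|\langle\psi,\chi_Ig\rangle|\le C\gamma\sqrt{\frac{1+w_I}L}\,\|g\|_{L^1(I^*)}\le C\gamma\Big(\frac{\|g\|_{L^1(I^*)}}{\sqrt L}+\sqrt{w_I}\,\|g\|_{L^2(I^*)}\Big).$$

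The sum over $I$ is at most $C\gamma(\sqrt{V/L}+\sqrt J)$, and $V/L\le16J$. This proves (5) for $d=1$, using only $(\mathrm L_\infty)$. ∎

## C Proof of Theorem 2: lower bounds

Since $G_J\ge1$, we may assume that $J$ is large.

### C.1 Construction of the difference

**Lemma 9.** *Let $S$ be a box, $\ell>0$, and $\|\cdot\|$ either $\|\cdot\|_2$ or $\|\cdot\|_M$. Let $\phi_l$ be finitely many smooth real functions, bounded along with their derivatives, such that*

$$\sum_l|\partial_1^r\phi_l|^2\ge c\ell^{-2r}\text{ on }S,\qquad\sum_l|\nabla\partial_1^r\phi_l|^2\le C\ell^{-2r-2}\text{ on }\mathbb R^d,\qquad\sum_l\|\phi_l\|^2\le C|S|.\tag{9}$$

*Fix an even real Schwartz function $\vartheta$ with integral one, and let $\vartheta_a:=a^{-d}\vartheta(\cdot/a)$. For a small constant $\delta$, there are $u$ with $|u|\le1_S$ and $g\ne0$ in the span of the $\phi_l$ such that*

$$\psi:=\ell^r\partial_1^r(\vartheta_{\delta\ell}*u)\qquad\text{satisfies}\qquad\langle\psi,g\rangle\ge c|S|^{1/2}\|g\|.$$

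*Proof.* Give the $\phi_l$ independent standard normal coefficients to form $g$, and let $Z:=\vartheta_{\delta\ell}*\partial_1^rg$. By (9), for $x\in S$ the variable $Z(x)$ is centred normal with standard deviation at least $(c-C\delta)\ell^{-r}$. Take $u:=1_S\,\mathrm{sign}\,Z$. Then

$$\mathbb E\langle\psi,g\rangle=\ell^r\int_S\mathbb E|Z|\ge c|S|,\qquad\mathbb E\|g\|\le C|S|^{1/2}.$$

So $\langle\psi,g\rangle-c'|S|^{1/2}\|g\|$ has positive mean for a small constant $c'$, and some realization is positive. ∎

By construction, $\|\psi\|_\infty\le C$ and $\int\psi=0$. If $S'$ is the support of $\vartheta_{\delta\ell}*u$, integration by parts gives

$$|\langle\psi,\phi\rangle|\le C\min\big(\|\phi\|_{L^1(S')},\ \ell^r\|\partial_1^r\phi\|_{L^1(S')}\big).\tag{10}$$

Now take $\vartheta=\eta$, $S\subseteq\frac12K$, $\ell\le1$ and $\nu:=\psi$, which is supported in $K$. Let $f$ be a multiple of a single Gaussian with $\|\bar f\|_M=1$, and use (6). By (10), the smooth part contributes at most $C\ell^r$. By (10), and (8) with $J=1$ and $\beta=\infty$,

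$$|\langle\nu,g_t\rangle|\le C\sqrt V\min\big(1,(\ell\omega)^r\big)\le C\ell^{d/2}\sqrt{V\omega^d}\le C\ell^{d/2}.$$

Hence $\rho_1\le C\ell^d$.

The inequality $\langle\nu,f\rangle^2\le\rho_J\|f\|_M^2$ extends to the $L^2(M)$-closure of $\mathcal F_J$. If this closure contains $g$, then

$$\rho_J\ge c|S|,\qquad G_J\ge c|S|/\ell^d.\tag{11}$$

In all three cases below, the sides of $S$ are at least $c\ell$. Thus $\int\nu^2/m\le C|S|$, which gives the claim of Sec. 4 that $\lambda_J^*\ge c\,\lambda(L^2(M))$.

### C.2 Separate bumps

Let $d=1$, $\ell=1/(2J)$, $S=[\ell/2,1/2]$, and $\phi_l=k_{\ell,l\ell}$ for $1\le l\le J$. Each point of $S$ is within $\ell/2$ of a centre, where $|\phi_l''|\ge c\ell^{-2}$. The other two conditions in (9) follow from Gaussian decay. By (11), $G_J\ge cJ$.

### C.3 A collapsing ring

Let $d\ge2$, $D:=\lfloor(J-1)/2\rfloor$ and $R:=\sqrt D/4$. Write $z:=x_1+\mathrm ix_2$ and $x':=(x_3,\dots,x_d)$, and define

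$$\Phi_l(x):=z^le^{-|x|^2/2}/\sqrt{l!},\qquad S:=[0,R]\times[R,2R]\times[0,1]^{d-2}.$$

Then $e^{|x'|^2}|\Phi_l(x)|^2$ is the Poisson probability of $l$ with mean $|z|^2$. We verify (9) with $\ell=1/R$ for the real and imaginary parts of $\Phi_0,\dots,\Phi_D$.

*First condition.* On $S$ we have $R^2\le|z|^2\le5R^2$. The indices with $|z|^2/2\le l\le2|z|^2$ are at most $D$, and they carry Poisson mass at least $1/2$ by Chebyshev's inequality. For these, $b:=\partial_1\Phi_l/\Phi_l=l/z-x_1$ satisfies

$$R/2\le|\mathrm{Im}\,b|\le|b|\le CR,$$

and its derivatives in $x_1$ are $O(1)$. Thus $\partial_1^r\Phi_l=(b^r+O(R^{r-2}))\Phi_l$, and $|\partial_1^r\Phi_l|\ge cR^r|\Phi_l|$.

*Second condition.* We have $\partial_1\Phi_l=\sqrt l\,\Phi_{l-1}-x_1\Phi_l$, a similar formula for $\partial_2$, and $|z||\Phi_l|=\sqrt{l+1}\,|\Phi_{l+1}|$. For $l\le D$ these give

$$|\nabla\partial_1^r\Phi_l|\le CR^{r+1}(1+|x'|)\sum_{|j-l|\le r+1}|\Phi_j|.$$

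Square and sum, using $\sum_j|\Phi_j|^2=e^{-|x'|^2}$.

*Third condition.* We have $\|\Phi_l\|_2^2=\pi^{d/2}$ and $|S|=D/16$.

Next we obtain these functions as limits of Gaussian sums, by the coalescence construction of de Boor and Ron (1990). Let $\theta_j:=2\pi j/(2D+1)$ and $v_j:=\varepsilon(\cos\theta_j,\sin\theta_j,0,\dots,0)$. Expanding $e^{v_j^\top x}$ gives

$$\frac1{2D+1}\sum_{j=0}^{2D}e^{\mathrm il\theta_j}k_{1,v_j}(x)=e^{-(\varepsilon^2+|x|^2)/2}\sum_{a-a'\equiv l\ (\mathrm{mod}\ 2D+1)}\Big(\frac\varepsilon2\Big)^{a+a'}\frac{z^a\bar z^{a'}}{a!\,a'!}.$$

For $l\le D$, the unique term of lowest order in $\varepsilon$ is $(a,a')=(l,0)$. After division by $\varepsilon^l$, the sum converges in $L^2$ to a nonzero multiple of $\Phi_l$. The same locations serve every $l$, so the whole span lies in the closure of $\mathcal F_J$.

Finally, dilate by the factor $\sigma=1/(4R)$. This moves $S$ into $\frac12K$ and preserves both (9) and $|S|/\ell^d=R^{d+2}$. By (11), $G_J\ge cJ^{1+d/2}$.

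### C.4 A flat limit

Assume $(\mathrm U_\beta)$. For $l<J$, the function $k_{\sigma,0}(x)\big((e^{\varepsilon x_1}-1)/\varepsilon\big)^l$ is a Gaussian sum with centres $j\varepsilon\sigma^2e_1$, $0\le j<J$. Let $\varepsilon\to0$ and then $\sigma\to\infty$, as in Driscoll and Fornberg (2002). By dominated convergence, all polynomials in $x_1$ of degree less than $J$ lie in the $L^2(M)$-closure of $\mathcal F_J$.

Let $\omega:=aJ^{1-1/\beta}$. By $(\mathrm U_\beta)$, $\|x_1^J\|_M\le(CJ^{1/\beta})^J$. Taylor's theorem then puts every $\cos(\omega x_1+\theta)$ within $(eCa)^J\le2^{-J}$ of this closure, if the constant $a$ is small.

Apply Lemma 9 to $\cos\omega x_1$ and $\sin\omega x_1$, with $\ell=1/\omega$, $S=\frac12K$ and the norm $\|\cdot\|_M$. It gives $\langle\nu,\cos(\omega x_1+\theta)\rangle\ge c$ for some $\theta$. Since $|\langle\nu,\phi\rangle|\le C\|\phi\|_M$, the Taylor error is negligible. So $\rho_J\ge c$ and $G_J\ge c\omega^d\asymp J^{d-d/\beta}$. Together with Sec. C.3, this proves part 3. ∎

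## D Proof of Theorem 4

For integrable $\psi$, let

$$\Gamma_s(\psi):=s^{-d/2}\sup_{v,\xi}\big|\langle\psi,k_{s,v}e^{\mathrm i\xi^\top x}\rangle\big|.$$

Let $f$ be a combination of $J$ SF features of width $\sigma$ with $\|\bar f\|_M=1$, and put $s:=\min(\sigma,1)$. We claim that

$$|\langle\psi,\chi\bar f\rangle|\le C\big(\sqrt J\,\Gamma_s(\psi)+\Gamma_1(\psi)\big).\tag{12}$$

Since $\Gamma_s(\nu)\le C\sqrt{\rho_1}$ for all $s$, this gives $G_J\le CJ$. The argument, like that of Proposition 1, localizes the rank and boundedness criteria of Janson et al. (1987) for Hankel forms on the Fock space.

**Proof of (12).** Use (6). We can write $\chi\cdot(\eta*\bar f)=k_{1,0}u$ with $\|\hat u\|_1\le C$, so the smooth part contributes at most $C\Gamma_1$.

The function $g=g_t$ is a combination of at most $4J$ functions $k_{\sigma,v}e^{\mathrm i\xi^\top x}$, and $\|g\|_{L^2(U)}\le C$. Since $e^{\mathrm i\xi^\top(x+y)/2}$ factorizes, the kernel $H$ defined in (2) has rank at most $4J$. Also $\|H\|_{L^2(U\times U)}\le Cs^{d/2}$. Its nuclear norm on $L^2(U)$ is therefore at most $C\sqrt Js^{d/2}$. Define

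$$T(x,y):=(\chi\psi)\Big(\frac{x+y}2\Big)\,\eta\Big(\frac{x-y}s\Big).$$

This kernel is supported in $U\times U$, and

$$\Big|\iint HT\Big|=|\langle\psi,\chi g\rangle|\int\eta(u/s)\,e^{-|u|^2/8\sigma^2}du\ge\tfrac12s^d\,|\langle\psi,\chi g\rangle|.$$

By trace duality, it suffices to show that $\|T\|_{\mathrm{op}}\le Cs^{d/2}\Gamma_s$.

Take $\zeta\in C_c^\infty$ whose integer translates sum to one. Then $T=\sum_{v\in s\mathbb Z^d}T_v$, where

$$T_v(x,y):=B_v\Big(\frac{x-v}s,\frac{y-v}s\Big)\,(\psi k_{s,v})\Big(\frac{x+y}2\Big),$$

$$B_v(a,b):=\zeta(a)\,\eta(a-b)\,\chi\Big(v+s\frac{a+b}2\Big)\,e^{|a+b|^2/8}.$$

The kernel $(\psi k_{s,v})((x+y)/2)$ is a reflection followed by a convolution, so its operator norm is at most $2^ds^{d/2}\Gamma_s$. The $B_v$ are supported in a fixed ball and have uniformly bounded derivatives, so $\|\hat B_v\|_1\le C$. Multiplying a kernel by a plane wave in $(x,y)$ preserves its operator norm. Fourier inversion thus gives $\|T_v\|_{\mathrm{op}}\le Cs^{d/2}\Gamma_s$.

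Each $T_v$ vanishes unless both $x$ and $y$ lie within $Cs$ of $v$. These balls have bounded overlap, so the same bound holds for $T$. This proves (12).

**Lower bound.** Fix $J$ distinct interior points $x_j$ of $K$, and let $\nu:=\sum_j(\Delta\eta)((\cdot-x_j)/\ell)$ with $\ell$ small. We have $\langle\Delta\eta,k_{1,0}\rangle=\langle\eta,(|x|^2-d)k_{1,0}\rangle<0$. Hence $f=\sum_jk_{\ell,x_j}$ shows that $\rho_J\ge cJ\ell^d$.

For $s\ge J^2\ell$, we have $\Gamma_s\le s^{-d/2}\|\nu\|_1\le C\ell^{d/2}$. For $s<J^2\ell$, use Cauchy–Schwarz. The bump nearest to $v$ contributes at most $C\ell^{d/2}$ to $\Gamma_s$, and the others contribute $o(\ell^{d/2})$ as $\ell\to0$, uniformly in $s$, $v$ and $\xi$. By (12) with $J=1$, $\rho_1\le C\ell^d$. ∎

## E Proof of Theorem 3

Let $f$ be a combination of $J$ SCF features of width $\sigma$. The real and imaginary parts of $\hat f$ are Gaussian sums with $2J$ terms and width $1/\sigma$. By Proposition 1 and (4),

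$$\|\hat f\|_1\le C\sqrt J\sigma^{-d/2}\|f\|_2,\qquad\|\partial_i^r\hat f\|_p\le C(\sigma\sqrt J)^r\|\hat f\|_p\quad(p=1,2).\tag{13}$$

Call $f$ *narrow* if $\sigma\sqrt J\le c_0$, and *wide* otherwise. For a small enough $c_0<1$, the case $p=2$ shows that every narrow $f$ satisfies

$$\|f\|_{L^2(K^c)}\le\sum_i\|x_i^rf\|_2\le\tfrac14\|f\|_2.$$

Restricting to $2K\setminus K$ then gives $|\mathbb E_Mf|\,|K|^{1/2}\le\|\bar f\|_{L^2(2K)}+\frac14\|f\|_2$. Therefore

$$\|f\|_2\le4\|\bar f\|_{L^2(2K)}\le C\|\bar f\|_M\qquad\text{for narrow }f.\tag{14}$$

A Gaussian $k_{s,v}$ is an average of plane waves, so $\Gamma_s(\nu)\le s^{-d/2}\|\hat\nu\|_\infty$. By (12),

$$|\langle\nu,f\rangle|\le CJ^{1/2+d/4}\|\hat\nu\|_\infty\|\bar f\|_M\qquad\text{for wide }f.\tag{15}$$

**Upper bound.** Since $\nu=(\chi/k_{1,0})\cdot\nu k_{1,0}$, we have $\|\hat\nu\|_\infty\le C\|\widehat{\nu k_{1,0}}\|_\infty\le C\sqrt{\rho_1}$. So (15) settles the wide case.

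For narrow $f$, let $\psi$ be the inverse Fourier transform of $\nu$, so that $\langle\nu,f\rangle=\langle\psi,\hat f\rangle$. The function $k_{s,v}$ is the transform of a constant times $s^dk_{1/s,0}e^{\mathrm iv^\top x}$. Hence $|\langle\psi,k_{s,v}\rangle|\le C\sqrt{\rho_1}s^{d/2}$. Lemma 8 with $\omega=\sigma\sqrt J$, together with (13) and (14), gives

$$|\langle\nu,f\rangle|\le C\sqrt{\rho_1}\,J^{1/2+d/4}\|\bar f\|_M.$$

Thus $G_J\le CJ^{1+d/2}$ for every $d\ge1$.

**Lower bound.** Let $d\ge2$. Apply Lemma 9 to the functions of Sec. C.3, with the norm $\|\cdot\|_2$ and with $\hat\vartheta$ supported in $K$. Dilate them so that $\delta\ell=1$, which makes $|S|\asymp J^{1+d/2}$. Then $\hat\psi$ is bounded and supported in $K$.

Write $g=\hat F$. As $g$ is a limit of Gaussian sums with $J$ terms, $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$ are $L^2$-limits of combinations of $J$ SCF features. Since $\langle\hat\psi,F\rangle=\langle\psi,g\rangle$, we can choose $\nu_0\in\{\mathrm{Re}\,\hat\psi,\mathrm{Im}\,\hat\psi\}$ and $f\in\{\mathrm{Re}\,F,\mathrm{Im}\,F\}$ with

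$$|\langle\nu_0,f\rangle|\ge c|S|^{1/2}\|F\|_2.$$

We have $\|\hat\nu_0\|_\infty\le C\|\psi\|_\infty\le C$. Put $\nu:=\nu_0-(\int\nu_0)\eta$. Then $\int\nu=0$ and $\|\hat\nu\|_\infty\le C$, and the correction changes the pairing with any $\phi$ by at most $C\|\phi\|_2$. Hence $\rho_J\ge c|S|$ for large $J$.

Now let $\phi\in\mathcal F_1$. If $\phi$ is wide, (15) with $J=1$ gives $|\langle\nu,\phi\rangle|\le C\|\bar\phi\|_M$. If $\phi$ is narrow, (10) and (13) give

$$|\langle\nu_0,\phi\rangle|\le|\langle\psi,\hat\phi\rangle|\le C\|\partial_1^r\hat\phi\|_1\le C\sigma^{r-d/2}\|\phi\|_2,$$

and (14) yields the same conclusion. So $\rho_1\le C$ and $G_J\ge cJ^{1+d/2}$. ∎

## F Proof of Corollary 5

We follow the greedy analysis of DeVore and Temlyakov (1996). Let $h:=\nu/m$ on $K$ and $h:=0$ elsewhere. Let $\Pi_t$ be the projection onto $E_t$ in $L^2(M)$, so that $\rho(E_t)=\|\Pi_th\|_M^2$. Put $\psi:=(h-\Pi_th)m$ and $\Delta_t:=\rho(E_{t+1})-\rho(E_t)$.

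Adding a function $\phi$ to $E_t$ increases $\rho$ by at least $\langle\psi,\phi\rangle^2/\|\phi\|_M^2$. By (3), increments of $\lambda$ and $\rho$ are comparable. So the greedy rule allows $\gamma=C\sqrt{\Delta_t}$ in (5) for ME features, and gives $\Gamma_s(\psi)\le C\sqrt{\Delta_t}$ in (12) for SF features.

For $f\in\mathcal F_J$ with $\|\bar f\|_M=1$, we have $\|\chi\bar f\|_M\le1$, and therefore

$$\langle\nu,f\rangle-\sqrt{\rho(E_t)}\le\langle\psi,\chi\bar f\rangle\le C\sqrt{A\Delta_t}.$$

Take the supremum over $f$, and set $\epsilon_t:=1-\rho(E_t)/\rho_J$. While $\epsilon_t>0$, we get $\epsilon_t-\epsilon_{t+1}\ge c\epsilon_t^2/A$. Thus $1/\epsilon_t$ grows by at least $c/A$ per step for as long as it is positive, and $\epsilon_t\le CA/t$. The claim follows from (3). ∎

## G External lemmas

**Lemma 10** (Descartes–Laguerre). *A function $t\mapsto\sum_{j=1}^Jb_je^{a_jt}$ with real $a_j,b_j$ either vanishes identically or has at most $J-1$ real zeros.*

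**Lemma 11** (Banach's indicatrix formula). *If $\alpha:\mathbb R\to\mathbb R$ is continuously differentiable, then $\int_{\mathbb R}|\alpha'(t)|\,dt=\int_{\mathbb R}\#\{t:\alpha(t)=\theta\}\,d\theta$.*
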